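# Convex Hull Representations of Nested *at_least* Predicates: A Lower Bound for Semidefinite Representations with Integer Lifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nested *at_least* predicates describe a set of 0-1 points by means of auxiliary 0-1 variables. Yan and Williams hoped to build convex hulls recursively in this way. We show that the integrality of the auxiliary variables is itself an obstacle, and that semidefinite constraints do not remove it. We construct sets $S\subseteq\{0,1\}^n$ whose convex hulls have linear representations of polynomial encoding length. Yet every semidefinite representation by matrices of order $s$, in which each point of $S$ lifts to an integer matrix with entries at most $2^s$, has $s\ge 2^{n^c}$ for a constant $c>0$. The obstacle concerns exact representations only. Nested predicates approximate any linear representation of a 0-1 polytope within $\varepsilon$, at a cost polynomial in its size and in $\log(1/\varepsilon)$.

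**Keywords:** *at_least* predicate, Integer programming, Convex hull, Extended formulation, Semidefinite programming.

## 1. Introduction

Yan and Williams [20] studied the convex hull of the *at_least* predicate. The truth value of this predicate is a 0-1 variable, so it can be nested, as was done by McKinnon and Williams [12]. A *nested system* on $x\in\{0,1\}^n$ is a sequence of definitions

$$y_j=1\iff at\_least_{m_j}\{\lambda_1,\dots,\lambda_q\}=1, \tag{1}$$

with some of the $y_j$ fixed to 1. Each literal $\lambda_i$ is a coordinate of $x$, an earlier $y$, or the complement of one of these. Literals may be repeated. The *size* of the system is the total length of its definitions. Its *relaxation* replaces each definition by the convex hull of its 0-1 solutions. Hulls of single rules of this kind were studied by Yan and Hooker [19].

The closing proposal of [20] is to obtain the convex hull of an integer programme recursively from such building blocks. Some hulls have no small linear or semidefinite representation at all [5, 9, 10]. The question is therefore whether the building blocks give a small representation whenever one exists. We show that they do not, even if semidefinite constraints with rational coefficients may be added.

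A *semidefinite representation* of $conv(S)$ of size $s$ consists of an affine space $\mathcal L$ of real symmetric $s\times s$ matrices and an affine map $\pi$ such that

$$conv(S)=\pi(Q),\qquad Q=\{X\in\mathcal L: X\succeq0\}. \tag{2}$$

We call it *integral* if every $x\in S$ is the image of an integer matrix in $Q$ with entries at most $2^s$ in absolute value. No condition is placed on the other extreme points of $Q$, or on the coefficients of $\mathcal L$ and $\pi$. Some bound on the entries is necessary, since rational lifts can always be multiplied by a common denominator.

**Main result.** *There is a constant $c>0$ and, for infinitely many $n$, an explicit set $S\subseteq\{0,1\}^n$ with the following properties.*

1. *$S$ is described by a nested system of polynomial size.*
2. *$conv(S)$ is the projection of a rational linear system of polynomial encoding length.*
3. *Every integral semidefinite representation of $conv(S)$ has size at least $2^{n^c}$.*

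The bound covers the Sherali–Adams, Lovász–Schrijver and Lasserre relaxations of every pure 0-1 model of $S$ with rational data, whatever auxiliary variables the model introduces. It also covers the recursive procedure of Fiorini, Huynh and Weltge [4] applied to such a model. All of these need encoding length $2^{n^{\Omega(1)}}$ to reach a hull that a small linear programme describes.

The bounds of [5, 9, 10] apply to all linear representations, so they cannot distinguish integer from continuous auxiliary variables. Hildebrand, Weismantel and Zenklusen [8] consider a different question, namely how many integer variables a small model needs. Oelze, Vandaele and Weltge [13] found that every 0-1 polytope of dimension at most four has a smallest linear extension which is again a 0-1 polytope. We know of no earlier superpolynomial lower bound for integral semidefinite representations of a polytope that has a small linear representation.

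The proof borrows several ideas. Alekseev [1] bounds the size of algebraic proofs by forcing a number to have many prime divisors. The rank argument is that of Razborov [15], in the form developed by Pitassi and Robere [14]. Treating a cardinality as a formal parameter goes back to Grigoriev [7]; see also [11] for sums of squares with forced zeros. The sampling step is of the type used by Clarkson [3].

Section 2 illustrates the difficulty. Section 3 constructs $S$ and its linear representation. Section 4 proves the lower bound. Section 5 shows that nested systems succeed once an exponentially small error is allowed. Section 6 concludes.

## 2. Illustrative Examples

Consider the conjunction of the three predicates $at\_least_1\{x_i,x_j\}=1$, for $1\le i<j\le3$. Its relaxation contains $(\frac12,\frac12,\frac12)$, which is outside the convex hull. The equivalent predicate $at\_least_2\{x_1,x_2,x_3\}=1$ gives the hull at once. A poor relaxation may thus be the fault of the description, and a lower bound must deal with all descriptions.

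Next, consider the equations

$$t_1+t_2=0,\qquad t_1+t_3=0,\qquad t_2+t_3=0.$$

They imply $t_1=0$, with multipliers $\frac12,\frac12,-\frac12$. The denominator cannot be avoided, since $(1,1,1)$ is a solution modulo 2. Continuous auxiliary variables can hold such multipliers directly. Integer variables can hold them after scaling. In our construction, different points of $S$ need different primes as denominators, and there are too many primes for scaling to help.

Finally, a sum of squares of polynomials that vanishes at $t=0$ also has derivative zero there. Similarly, if $U,M\succeq0$ and $\mathrm{tr}(UM)=0$, then $UM=0$, so a slack in a semidefinite representation vanishes to second order. We shall construct a substitute for the derivative modulo a prime, and show that it does not vanish.

## 3. Convex Hull Representation with Continuous Auxiliary Variables

Fix a large integer $k$, and write $[q]=\{1,\dots,q\}$. Let $p=\sum_{i=1}^k b_i2^{i-1}$ be a $k$-bit integer, so that $b_k=1$. We first associate a system of equations with $p$.

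Let $C$ be the 0-1 matrix with rows $(i,1),(i,2),(i,3)$, for $i\in[k]$, and the following columns. The *ordinary* columns have supports

$$\{(i,1),(i,2)\},\quad\{(i,1),(i,3)\}\quad(i\le k),\qquad \{(i,2),(i,3),(i+1,1)\}\quad(i<k).$$

One further column, denoted by $*$, has entry $b_i$ in row $(i,1)$ and zeros elsewhere. Put

$$c_{(i,1)}=2^{i-1},\qquad c_{(i,2)}=c_{(i,3)}=-2^{i-1}.$$

Over any field, the vectors orthogonal to all ordinary columns are exactly the multiples of $(c_\rho)$. The product of this vector with column $*$ is $p$.

For each row $\rho$ take a network with layers $0,\dots,4k+2$. Each layer has node set $[4k]$, and all arcs from one layer to the next are present. The *basic variables* are a flow variable for each arc, and variables $\alpha_{wu},\beta_{wu}$ for each column $w$ and each $u\in[4k]$. Node $u$ of the first layer has supply $\sum_wC_{\rho w}\alpha_{wu}$. Node $u$ of the last layer has demand $\sum_wC_{\rho w}\beta_{wu}$.

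Write the conservation equation at each node as $t_1+\dots+t_h=0$. List the incoming terms first, with a plus sign, and then the outgoing terms, with a minus sign. Terms with $C_{\rho w}=0$ are listed too. Introduce *running sums* $\sigma_1,\dots,\sigma_{h-1}$, put $\sigma_0=\sigma_h=0$, and replace the equation by

$$\sigma_{q-1}+t_q-\sigma_q=0,\qquad q\in[h].$$

Denote all the variables by $z_1,\dots,z_N$ and the resulting equations by $r_e(z)=0$. Then $N=O(k^4)$, and the variables do not depend on $p$. Each equation lists at most three variables and has coefficients $0,\pm1$. An equation in the network of row $(i,\cdot)$ depends on $p$ only through $b_i$.

Put $c_e=c_\rho$ for each equation $e$ of network $\rho$. Summing the equations with these multipliers gives

$$\sum_e c_e\,r_e(z)=p\,\ell(z),\qquad \ell(z)=\sum_u(\alpha_{*u}-\beta_{*u}). \tag{3}$$

Let $Z_p$ be the set of 0-1 solutions of the equations. It contains 0. By (3), the function

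$$f_p(z)=\ell(z)+4\sum_e|r_e(z)| \tag{4}$$

vanishes on $Z_p$.

Now give each variable $z_v$ a row of $4N$ *cells* $(v,i)$. A *pointer* $a\in[4N]^N$ selects the cell $(v,a_v)$ in each row. A *table* $F$ is a 0-1 vector indexed by the cells. We write $F(a)\in\{0,1\}^N$ for the vector of selected entries.

A *copy* of equation $e$ is specified by a value for its bit and a cell for each of its listed variables. Let $J_e$ be the set of copies of $e$, and let $J$ be the disjoint union of these sets. Then $4N\le|J|\le k^{O(1)}$. Each copy $j$ has a coefficient vector $r_j$ indexed by the cells. A pair $(p,a)$ selects exactly one copy of each equation.

We encode $(p,a)$ by a 0-1 vector $y=(b,\xi,\tau)$, where $\xi$ indicates the selected cells and $\tau$ the selected copies. Each $\tau_j$ is the conjunction of a set $K_j$ of at most four literals in $b$ and $\xi$. The encodings are exactly the 0-1 solutions of

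$$b_k=1,\qquad \sum_i\xi_{vi}=1,\qquad \tau_j\le\lambda\ \ (\lambda\in K_j),\qquad 1-\tau_j\le\sum_{\lambda\in K_j}(1-\lambda). \tag{5}$$

Let $\hat\ell(y)$ be the vector with entry $\ell_v\xi_{vi}$ at cell $(v,i)$, where $\ell_v$ is the coefficient of $z_v$ in $\ell$. Let $R$ be the set of $y$ with $0\le y\le1$ that satisfy (5) and for which there are real $\omega,\omega_i,\theta_j$ with

$$0\le\omega_i\le2^{1-k}b_i,\qquad 0\le\omega-\omega_i\le2^{1-k}(1-b_i),\qquad \sum_i2^{i-1}\omega_i=1, \tag{6}$$

$$|\theta_j|\le\tau_j,\qquad \sum_{j\in J_e}\theta_j=c_e\omega,\qquad \sum_{j\in J}\theta_jr_j=\hat\ell(y). \tag{7}$$

Every encoding belongs to $R$. Take $\omega=1/p$ and $\omega_i=b_i/p$. Take $\theta_j=c_e/p$ for the selected copy of $e$, and $\theta_j=0$ for its other copies. Then (7) follows from (3) and $|c_e|\le p$.

Define a linear map $\Lambda$, a finite set $G$ and a number $\eta$ by

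$$\Lambda y=(\hat\ell(y),4\tau),\qquad G=\{0\}\cup\{4|J|(\pm r_j,\mathbf e_j):j\in J\},\qquad \eta=\frac1{|J|+2},$$

where $\mathbf e_j$ is a unit vector. Call a point $y$ of the unit cube *deep* if $\Lambda y\in conv(G)$ and some coordinate of $y$ lies in $[\eta,1-\eta]$.

**Lemma 1** *We have $\Lambda R\subseteq conv(G)$. Every point of $R$ is a convex combination of encodings and deep points.*

Proof: Suppose that $\hat\ell(y)=\sum_j\theta_jr_j$ with $|\theta_j|\le4\tau_j\le4$. Give the points $4|J|(\pm r_j,\mathbf e_j)$ the weights $(4\tau_j\pm\theta_j)/(8|J|)$, and put the remaining weight on 0. This shows that $\Lambda y\in conv(G)$, and proves the first statement.

Let $y\in R$ be a point that is not deep. Its distance $\varepsilon$ from some 0-1 vector $y^0$, in the maximum norm, is less than $\eta$. Each constraint in (5) has integer data, and its coefficients have absolute sum at most $4N<1/\eta$. Hence $y^0$ satisfies (5), and encodes some $(p,a)$. Let $\theta^0$ be the multipliers given above for $y^0$. We may assume $\varepsilon>0$.

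Let $\omega,\omega_i,\theta$ satisfy (6) and (7) for $y$. By (6), $|\omega_i-b_i^0\omega|\le2^{1-k}\varepsilon$. Therefore $|1-p\omega|\le2\varepsilon$, and so $|c_e\omega-c_e/p|\le2\varepsilon$. A copy not selected by $y^0$ has $|\theta_j|\le\tau_j\le\varepsilon$. By (7), a selected copy then has $|\theta_j-\theta_j^0|\le(|J|+2)\varepsilon$. Put

$$y'=y^0+\frac\eta\varepsilon(y-y^0),\qquad \theta'=\theta^0+\frac\eta\varepsilon(\theta-\theta^0).$$

Then $y'$ is in the unit cube, one of its coordinates is $\eta$ or $1-\eta$, and $\hat\ell(y')=\sum_j\theta'_jr_j$. Unselected copies have $|\theta'_j|\le\tau'_j$. Selected copies have $|\theta'_j|\le2\le4\tau'_j$. Thus $y'$ is deep, and $y$ lies between $y^0$ and $y'$. □

We now define $S$. Let $B=8|J|(|J|+2)$. For each row $h$ and column $i$ of the integer matrix $\Lambda$, introduce $B+\Lambda_{hi}$ *plus* variables and $B$ *minus* variables. These are $x_1,\dots,x_n$, and $n=k^{O(1)}$.

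Let $L_h(x)$ be the sum of the plus variables of row $h$, less the sum of its minus variables. Let $E(y)$ be the point in which all variables of column $i$ equal $y_i$. Then $L(E(y))=\Lambda y$. Put

$$S=\{E(y):y\text{ is an encoding}\}\ \cup\ \{x\in\{0,1\}^n:L(x)\in G\}. \tag{8}$$

For $g\in G$, let $H_g=\{x\in[0,1]^n:L(x)=g\}$.

**Lemma 2** *$conv(S)$ is the convex hull of $E(R)$ and the polytopes $H_g$, $g\in G$.*

Proof: These polytopes cover $S$, so it suffices to show that they lie in $conv(S)$. The forms $L_h$ have coefficients $\pm1$ on disjoint sets of variables. Hence $H_g$ has 0-1 vertices, and $H_g\subseteq conv(S)$.

By Lemma 1 it remains to consider $E(y)$ for a deep point $y$. Write $\Lambda y=\sum_g\lambda_gg$ as a convex combination, and choose $i$ with $y_i\in[\eta,1-\eta]$. Obtain $x^g$ from $E(y)$ by adding $((\Lambda y)_h-g_h)/B$ to each minus variable of row $h$ and column $i$, for every $h$.

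Each change is at most $8|J|/B=\eta$ in absolute value. Thus $x^g\in H_g$. Since $E(y)=\sum_g\lambda_gx^g$, the result follows. □

**Theorem 1** *The set $S$ is described by a nested system of size polynomial in $n$. Its convex hull is the projection of a rational linear system of encoding length polynomial in $n$.*

Proof: The set (8) is a union of $|G|+1$ sets. Each is defined by polynomially many inequalities with coefficients $0,\pm1$ and integer right-hand sides. Such an inequality is an *at_least* predicate on literals, and so are conjunction and disjunction.

For the second statement, apply the formulation of Balas [2] to Lemma 2. It represents the convex hull of a union of polytopes using one homogenised copy of the system of each polytope. □

## 4. Convex Hull Representation with Integer Auxiliary Variables

For a table $F$, define

$$\varphi_F(x)=\sum_{(v,i)}F_{vi}\,L_{(v,i)}(x)+\sum_{j\in J}|r_j\cdot F|\,L_j(x).$$

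This is nonnegative when $L(x)\in G$. By Lemma 1, the inequality $\varphi_F\ge0$ is valid for $conv(S)$. It is tight at $0\in S$. Let $x(p,a)\in S$ be the image under $E$ of the encoding of $(p,a)$. Then

$$\varphi_F(x(p,a))=f_p(F(a)). \tag{9}$$

We first construct the substitute for the derivative. Give each variable $z_v$ a *position*. The $\alpha_{wu}$ have position 0, and the $\beta_{wu}$ have position $4k+2$. An arc entering layer $j$, or a running sum at a node of layer $j$, has position $j$. A variable is *left* if its position is at most $2k+1$, and *right* otherwise.

For functions $g,h$ on $\{0,1\}^N$, write $\langle g,h\rangle=\sum_zg(z)h(z)$.

**Lemma 3** *Let $p$ be a $k$-bit prime. There is a function $\mu:\{0,1\}^N\to\mathbb F_p$, vanishing outside $Z_p$, such that*

*(a) $\langle\mu,\sum_u\alpha_{*u}\rangle=1$;*

*(b) $\langle\mu,q\rangle=0$ for every monomial $q$ of degree at most $2k$ that contains both a left and a right variable.*

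Proof: Modulo $p$, column $*$ is orthogonal to $(c_\rho)$, so it lies in the span of the ordinary columns. Hence there are integers $\delta_w$ with

$$\delta_*=1,\qquad C\delta\equiv0\pmod p. \tag{10}$$For a column $w$ and an integer $t$ with $2k\le t\le4k$, construct a random point of $Z_p$ as follows. All choices are uniform and independent.

- Choose $t$-subsets $X',X''$ of $[4k]$. Set $\alpha_{wu}=1$ for $u\in X'$ and $\beta_{wu}=1$ for $u\in X''$.
- In each network with $C_{\rho w}=1$, use $X'$ in the first layer and $X''$ in the last. Choose a $t$-subset of every other layer and a bijection between consecutive subsets. Put unit flow on the arcs of these bijections.

All other basic variables are zero. The running sums are 0 or 1, because at most one unit enters each node and incoming terms were listed first. Denote this distribution by $\Pr_{w,t}$.

By Lagrange interpolation there are rationals $\kappa_t$ such that $\sum_t\kappa_tP(t)=P'(0)$ for every polynomial $P$ of degree at most $2k$. Put

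$$\mu(z)=\sum_w\delta_w\sum_{t=2k}^{4k}\kappa_t\,{\Pr}_{w,t}(z).$$

All prime factors of the denominators are at most $4k<p$, so we may reduce modulo $p$. The sum $\sum_u\alpha_{*u}$ equals $t$ if $w=*$, and 0 otherwise. This gives (a).

On $Z_p$, a running sum of position $j$ is a linear form in basic variables of positions $j$ and $j+1$. For (b) it therefore suffices to consider a product $q$ of at most $2k$ distinct basic variables in which the least position is at most $2k+2$ and the greatest is at least $2k+2$.

Fix $w$. The product is always zero if it uses another column, a network with $C_{\rho w}=0$, or two arcs that cannot lie in the same bijection. Otherwise it prescribes $a_X$ elements of each random subset $X$, and $d_\gamma$ pairs of each bijection $\gamma$. With $(t)_a=t(t-1)\cdots(t-a+1)$, its expectation is

$$P(t)=\prod_X\frac{(t)_{a_X}}{(4k)_{a_X}}\ \prod_\gamma\frac1{(t)_{d_\gamma}}. \tag{11}$$

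Form a graph whose nodes are the subsets with $a_X>0$ and whose edges are the bijections with $d_\gamma>0$. This graph depends only on $q$. It has at most $2k$ edges, whereas a path from $X'$ to $X''$ needs $4k+2$. Hence it is a forest.

Root each tree, and cancel the denominator of each edge against the numerator of its child node. This is possible since $d_\gamma\le a_X$ at both ends of $\gamma$. Thus $P$ is a polynomial, and it has a factor $t$ for each tree. Its degree $\sum a_X-\sum d_\gamma$ is at most $2k$. If there are two or more trees, then $P'(0)=0$ and we are done.

Suppose that there is one tree. If it contained $X'$, all positions in $q$ would be at most $2k$. If it contained $X''$, they would all be at least $2k+3$. Both cases are excluded. So $q$ consists of arcs in a single network $\rho$, and (11) is the same for every $w$ with $C_{\rho w}=1$. By (10),

$$\langle\mu,q\rangle=P'(0)\sum_wC_{\rho w}\delta_w=0\quad\text{in }\mathbb F_p.\qquad\square$$

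In the next two lemmas, suppose that $conv(S)$ has an integral semidefinite representation of size $s$. Fix an integer lift $M(x)$ of each $x\in S$, with entries at most $2^s$ in absolute value.

**Lemma 4** *For every table $F$ there are a symmetric integer matrix $U_F$ and an integer $D_F$, with $1\le D_F\le2^{3s^3}$, such that for all $x\in S$,*

$$\mathrm{tr}(U_FM(x))=D_F\,\varphi_F(x),\qquad\text{and}\qquad U_FM(x)=0\ \text{ whenever }\varphi_F(x)=0. \tag{12}$$

Proof: We begin with the usual factorisation argument [5, 6]. Let $V$ be the range of a matrix of maximum rank in $Q$. Every matrix of $Q$ has its range in $V$, and after restriction to $V$ the system is strictly feasible. The minimum of $\varphi_F\circ\pi$ over $Q$ is 0. Strong duality gives a real matrix $U\succeq0$ with $\varphi_F(\pi(X))=\mathrm{tr}(UX)$ for all $X\in Q$.

If $\varphi_F(x)=0$, then $UM(x)=0$, since both matrices are positive semidefinite. So (12), with $D_F=1$, is a solvable system of linear equations in a real symmetric matrix. We no longer require this matrix to be positive semidefinite.

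The system has at most $s^2$ unknowns, integer right-hand sides, and integer coefficients at most $2^{s+1}$ in absolute value. By Cramer's rule and Hadamard's inequality, it has a rational solution with common denominator at most $(s2^{s+1})^{s^2}\le2^{3s^3}$. Multiply by this denominator. □

Suppose that $2N$ cells in each row have been declared *free*. Let $\mathcal A$ be the set of pointers that select only free cells. Let $\mathcal F$ be the set of tables that vanish outside the free cells.

**Lemma 5** *Let $s\le2^{k/5}$, with $k$ sufficiently large. One can choose a $k$-bit prime $p$, the free cells, and subsets $\mathcal A'\subseteq\mathcal A$ and $\mathcal F'\subseteq\mathcal F$ of relative size at least $7/8$, so that the following holds.*

*There is a vector space $\mathcal U$ of functions $\mathcal F'\to\mathbb F_p$, of dimension at most $s^4$, such that for $a\in\mathcal A'$ and $F\in\mathcal F'$,*

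$$f_p(F(a))=\sum_{W\subseteq[N],\ |W|<k}g_{a,W}(F)\quad\text{in }\mathbb F_p. \tag{13}$$

*Here $g_{a,W}\in\mathcal U$, and $g_{a,W}(F)=0$ whenever $F(a)\in Z_p$ or $F(a)$ is zero on $W$.*

Proof: The integer vectors in a rational subspace form a direct summand of $\mathbb Z^s$. Hence there is an integer matrix that projects onto that subspace, not necessarily orthogonally. Write $M_{p,a}=M(x(p,a))$. Let $\Pi_{p,a}$ and $\Gamma_F$ be such projections onto the ranges of $M_{p,a}$ and $U_F$.

Since $\Pi_{p,a}M_{p,a}=M_{p,a}$ and $\Gamma_FU_F=U_F$, equations (9) and (12) give

$$D_F\,f_p(F(a))=\mathrm{tr}\big((U_F\Pi_{p,a})(M_{p,a}\Gamma_F)\big), \tag{14}$$

$$U_F\Pi_{p,a}=0\quad\text{and}\quad M_{p,a}\Gamma_F=0\qquad\text{whenever }F(a)\in Z_p. \tag{15}$$

Choose the prime $p$ and the free cells uniformly and independently. Then choose $a\in\mathcal A$ and $F\in\mathcal F$ uniformly.

Call $F$ *good* if $p$ does not divide $D_F$. The table $F$ is independent of $p$, and $D_F$ has at most $3s^3$ prime divisors. There are $\Omega(2^k/k)$ primes with $k$ bits. So $F$ is good with probability $1-o(1)$.

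Let $\mathcal B$ be the set of pointers that select, in each row $v$, either $a_v$ or a cell that is not free. Given $p$ and $\mathcal B$, choose at most $s^2$ pointers of $\mathcal B$ whose matrices $\Pi_{p,a'}$ span those of all pointers in $\mathcal B$, modulo $p$. This choice is to depend only on $p$ and $\mathcal B$.

Call $a$ *good* if it agrees with each chosen pointer in fewer than $k$ rows. Conditional on $p$ and $\mathcal B$, the pointer $a$ is uniform in $\mathcal B$. It therefore fails to be good with probability at most

$$s^2\binom Nk(2N+1)^{-k}\le s^22^{-k}=o(1).$$

By averaging, we can fix $p$ and the free cells so that the good pointers $\mathcal A'$ and the good tables $\mathcal F'$ both have relative size at least $7/8$.

For $a\in\mathcal A'$, express $\Pi_{p,a}$ modulo $p$ in terms of the chosen matrices. Group the terms according to the set $W$ of rows in which $a'$ agrees with $a$. This gives $\Pi_{p,a}=\sum_{|W|<k}\Pi_{a,W}$. Put

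$$g_{a,W}(F)=D_F^{-1}\,\mathrm{tr}(U_F\Pi_{a,W}M_{p,a}\Gamma_F).$$

Then (13) follows from (14). All these functions lie in the span $\mathcal U$ of the $s^4$ functions $F\mapsto D_F^{-1}(U_F)_{ij}(\Gamma_F)_{i'j'}$.

If $F(a)\in Z_p$, then $M_{p,a}\Gamma_F=0$ by (15). If $F(a)$ is zero on $W$, then every $a'$ contributing to $\Pi_{a,W}$ has $F(a')=0\in Z_p$. In that case $U_F\Pi_{a,W}=0$, again by (15). □

**Lemma 6** *Any space $\mathcal U$ that admits the decompositions (13), with the vanishing properties and relative sizes of Lemma 5, has dimension at least $2^{k-1}$.*

Proof: We work over $\mathbb F_p$, with $\mu$ as in Lemma 3. Let $z^L$ be $z$ with its right variables set to zero. Define

$$\psi(z')=\sum_{z:\,z^L=z'}\mu(z),\qquad o_W(z)=1-\prod_{v\in W}(1-z_v),$$

$$\Delta_W(z)=\psi(z)\,o_W(z)-\mu(z)\,o_W(z^L).$$

If $|W|\le k$ and $q$ is a polynomial of degree at most $k$, then

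$$\langle\Delta_W,q\rangle=\sum_z\mu(z)\,o_W(z^L)\,\big(q(z^L)-q(z)\big)=0. \tag{16}$$

Indeed, each monomial of $o_W(z^L)$ contains a left variable, and each monomial of $q(z^L)-q(z)$ contains a right variable. So Lemma 3(b) applies.

Take $W$ to be the set of variables of equation $e$, and $q=|r_e|$. On $\{0,1\}^N$ this is a polynomial of degree at most 3. It vanishes on $Z_p$ and satisfies $o_Wq=q$. Thus (16) gives $\langle\psi,|r_e|\rangle=0$. By (4) and Lemma 3(a),

$$\langle\psi,f_p\rangle=\langle\psi,\ell\rangle=1. \tag{17}$$

Let $\chi_A(z)=\prod_{v\in A}(1-2z_v)$ and $\chi=\chi_{[N]}$. Since $p$ is odd, the $\chi_A$ form a basis of the functions on $\{0,1\}^N$. For any function $h$, the coefficient of $\chi_A$ in $\chi h$ is $2^{-N}\langle h,\chi_{[N]\setminus A}\rangle$. Hence:

- by (16), $\chi\Delta_W$ involves only sets $A$ with $|A|<N-k$;
- by (17), $\chi\psi f_p$ has a nonzero coefficient at $A=[N]$.

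Put $T=|\mathcal A|=(2N)^N$. Consider the functions $\prod(1-2F_{vi})$ on $\mathcal F$, where the product is over a set of free cells with at most one cell in each row. They are linearly independent. Let $\mathcal P$ be their span, and let $\mathcal P_0$ be the span of those with fewer than $N-k$ factors. Then

$$\dim\mathcal P=(2N+1)^N\le2T,\qquad \dim\mathcal P_0=\sum_{j>k}\binom Nj(2N)^{N-j}\le2^{-k}T. \tag{18}$$

For $a\in\mathcal A'$, define $h_a\in\mathcal P$ by $h_a(F)=(\chi\psi f_p)(F(a))$. Let $d$ be the dimension spanned by their restrictions to $\mathcal F'$. We estimate $d$ in two ways.

The functions $h_a$ are independent on $\mathcal F$, because the product over all $N$ cells of $a$ occurs in $h_a$ and in no other. Choose $\dim\mathcal P$ tables whose values determine every member of $\mathcal P$. The space $\mathcal P$ is invariant under translation of tables modulo 2, so every translate of this set of tables has the same property.

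Some translate has at most one eighth of its tables outside $\mathcal F'$. Hence the members of $\mathcal P$ that vanish on $\mathcal F'$ form a space of dimension at most $T/4$. It follows that

$$d\ge\tfrac78T-\tfrac14T>\tfrac12T.$$

On the other hand, if $g_{a,W}(F)\ne0$, then $z=F(a)$ satisfies $o_W(z)=1$ and $\mu(z)=0$. In that case $\psi(z)=\Delta_W(z)$. Multiplying (13) by $(\chi\psi)(F(a))$ therefore gives

$$h_a(F)=\sum_Wg_{a,W}(F)\,(\chi\Delta_W)(F(a)),\qquad F\in\mathcal F'.$$

Each term is a member of $\mathcal U$ times a member of $\mathcal P_0$. By (18), $d\le2^{-k}T\dim\mathcal U$. The two estimates prove the lemma. □

If $s\le2^{k/5}$, Lemmas 5 and 6 give $2^{4k/5}\ge2^{k-1}$, which is false for large $k$. Since $n=k^{O(1)}$, we obtain the following.

**Theorem 2** *For all sufficiently large $k$, every integral semidefinite representation of $conv(S)$ has size greater than $2^{k/5}$. This is at least $2^{n^c}$ for an absolute constant $c>0$.* □

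**Corollary** *Suppose that a rational system of linear inequalities and linear matrix inequalities projects onto $conv(S)$, and that every point of $S$ extends to an integer solution. If the system and each of these solutions have encoding length at most $h$, then $h\ge2^{n^{\Omega(1)}}$. In particular, any nested system for $S$ whose relaxation projects onto $conv(S)$ has size $2^{n^{\Omega(1)}}$.*

Proof: Collect all the constraints, together with $x_i\ge0$, into one block diagonal matrix, and clear the denominators of its coefficients. The point $x$ can be read from this matrix. After padding with zeros, this is an integral semidefinite representation of size polynomial in $h$ and $n$.

The hull of a definition (1) is the projection of the unit flows in an acyclic network of polynomial size. The network reads the variables in turn and counts the true literals. Each 0-1 solution corresponds to a path, so the first statement applies to nested systems. □

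In the hierarchies named in Section 1, the additional variables can be given 0-1 values at every feasible 0-1 point. The corollary therefore applies to them as well.

## 5. Approximate Representation by Nested Predicates

The situation changes once a small error is allowed. For a polytope $P$, let $P+\varepsilon$ denote the set of points within Euclidean distance $\varepsilon$ of $P$. The next lemma uses the familiar adder encoding of an inequality [18]. The point is that the inequality survives in the relaxation.

**Lemma 7** *A rational linear inequality in 0-1 variables is equivalent to a nested system of size polynomial in its encoding length, whose relaxation implies the inequality.*

Proof: Given literals $\lambda_1,\lambda_2,\lambda_3$, define their carry $\kappa$ and sum bit $\sigma$ by

$$\kappa=1\iff at\_least_2\{\lambda_1,\lambda_2,\lambda_3\}=1,\qquad \sigma=1\iff at\_least_3\{\lambda_1,\lambda_2,\lambda_3,\bar\kappa,\bar\kappa\}=1.$$

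Require at least three of $\lambda_1,\lambda_2,\lambda_3,\bar\sigma,\bar\kappa,\bar\kappa$ to be true, and also at least three of their complements. Both requirements always hold. In the relaxation they force $\lambda_1+\lambda_2+\lambda_3=\sigma+2\kappa$.

Constant literals are available through $at\_least_0$. After clearing denominators, complementing variables, adding a constant and expanding the coefficients in binary, the inequality has the following form. A sum of literals, weighted by powers of 2, is at least $2^q$.

For $j=0,\dots,q-1$, apply the construction above to literals of weight $2^j$ until at most one remains, using a false literal if only two are available. This takes polynomially many steps. It preserves the weighted sum, also in the relaxation.

The literals of weight below $2^q$ now contribute less than $2^q$. So at 0-1 points the inequality holds exactly when at least one of the other literals is true. Require this predicate. Its relaxation forces the weighted sum to be at least $2^q$. □

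**Theorem 3** *Let $S'\subseteq\{0,1\}^n$ be nonempty, and let $P=conv(S')$ be the projection of a real linear system with $s$ inequalities. For $0<\varepsilon<n^{-1/2}$, there is a nested system for $S'$, of size polynomial in $n$, $s$ and $\log(1/\varepsilon)$, whose relaxation projects onto a set between $P$ and $P+\varepsilon$.*

Proof: Here "polynomial" refers to $n$, $s$ and $\log(1/\varepsilon)$. Rothvoß [16, Theorem 6] gives a rational polytope

$$\{(x,u):Ax+A'u\le d\}$$

of polynomial encoding length whose projection lies between $P$ and $P+\varepsilon/2$.

By Hoffman's error bound for rational systems (see [17, Chapter 10]), increasing every right-hand side by $\gamma$ adds only points within distance $2^{\mathrm{poly}}\gamma$. Choose $\gamma=2^{-\mathrm{poly}}$ so that the enlarged system projects into $P+\varepsilon$.

Given $x\in S'$, linear programming finds a solution $u$ of the original system in polynomial time. Rounding $u$ to polynomially many binary places gives a solution of the enlarged system. After a fixed translation making $u$ nonnegative, its binary digits are computed from $x$ by a Boolean circuit of polynomial size. The gates of this circuit are definitions of the form (1).

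Substitute the binary expansion for $u$ in the enlarged system, and impose each resulting inequality by Lemma 7. Every point of $S'$ satisfies the resulting nested system, and its relaxation projects into $P+\varepsilon$. Finally, a 0-1 point outside $S'$ has distance at least $n^{-1/2}$ from $P$, so it is excluded. □

## 6. Conclusion

Nested *at_least* predicates can reproduce every small linear representation of a 0-1 polytope up to an exponentially small error. They cannot always do so exactly in polynomial size. Adding rational semidefinite constraints on 0-1 variables does not repair this, although continuous variables and linear constraints suffice.

Our constant $c$ is small, and the sets were built for the purpose. It would be interesting to find the same behaviour in a classical combinatorial polytope. The proof also uses the integrality of the lifted matrices. It leaves open the case of matrix inequalities with irrational coefficients in 0-1 variables.

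## Reference

[1] Alekseev, Y. (2020), "A lower bound for polynomial calculus with extension rule", arXiv:2010.05660.

[2] Balas, E. (1998), "Disjunctive programming: properties of the convex hull of feasible points", Discrete Applied Mathematics, 89, 3-44.

[3] Clarkson, K.L. (1995), "Las Vegas algorithms for linear and integer programming when the dimension is small", Journal of the ACM, 42, 488-499.

[4] Fiorini, S., T. Huynh and S. Weltge (2017), "Strengthening convex relaxations of 0/1-sets using Boolean formulas", arXiv:1711.01358.

[5] Fiorini, S., S. Massar, S. Pokutta, H.R. Tiwary and R. de Wolf (2015), "Exponential lower bounds for polytopes in combinatorial optimization", Journal of the ACM, 62(2), Article 17.

[6] Gouveia, J., P.A. Parrilo and R.R. Thomas (2013), "Lifts of convex sets and cone factorizations", Mathematics of Operations Research, 38, 248-264.

[7] Grigoriev, D. (2001), "Complexity of Positivstellensatz proofs for the knapsack", Computational Complexity, 10, 139-154.

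[8] Hildebrand, R., R. Weismantel and R. Zenklusen (2016), "Extension complexity lower bounds for mixed-integer extended formulations", arXiv:1611.00707.

[9] Kothari, P.K. and A.D. Lin (2026), "Exponential lower bounds on semidefinite programming relaxations for CSPs", arXiv:2612.02300.

[10] Lee, J.R., P. Raghavendra and D. Steurer (2015), "Lower bounds on the size of semidefinite programming relaxations", Proceedings of STOC 2015.

[11] Lee, T., A. Prakash, R. de Wolf and H. Yuen (2016), "On the sum-of-squares degree of symmetric quadratic functions", Proceedings of CCC 2016.

[12] McKinnon, K.I.M. and H.P. Williams (1989), "Constructing integer programming models by the predicate calculus", Annals of Operations Research, 21, 227-246.

[13] Oelze, M., A. Vandaele and S. Weltge (2014), "Computing the extension complexities of all 4-dimensional 0/1-polytopes", arXiv:1406.4895.

[14] Pitassi, T. and R. Robere (2018), "Lifting Nullstellensatz to monotone span programs over any field", Proceedings of STOC 2018.

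[15] Razborov, A.A. (1990), "Applications of matrix methods to the theory of lower bounds in computational complexity", Combinatorica, 10, 81-93.

[16] Rothvoß, T. (2011), "Some 0/1 polytopes need exponential size extended formulations", arXiv:1105.0036.

[17] Schrijver, A. (1986), Theory of Linear and Integer Programming, John Wiley & Sons, Chichester.

[18] Warners, J.P. (1998), "A linear-time transformation of linear inequalities into conjunctive normal form", Information Processing Letters, 68, 63-69.

[19] Yan, H. and J.N. Hooker (1999), "Tight representation of logical constraints as cardinality rules", Mathematical Programming, 85, 363-377.

[20] Yan, H. and H.P. Williams (2007), "Convex hull representations of the *at_least* predicate of constraint satisfaction", Working Paper LSEOR 07.97, London School of Economics.
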